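\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amsthm, amssymb, mathtools, booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\Aug}{Aug}

\begin{document}

\title{On reaching the core in games without blind spots}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary 91A12; Secondary 90C33}

\begin{abstract}
A preimputation outside the core of a cooperative game lies in a blind spot if every preimputation dominating it lowers the payment of some aggrieved coalition. We prove that a balanced game has no blind spot if and only if, from every preimputation, some finite sequence of dominations reaches the core without ever lowering the payment of a coalition while it is aggrieved. With \(n\) players, fewer than \(2^{2^{n-1}}\) dominations suffice. The intermediate preimputations need not be individually rational. The proof determines all the steps at once, as a fixed point. We also construct, for \(n \geq 27\), balanced (but not superadditive) games without blind spots in which \(\Omega(2^{n/2}/\sqrt{n})\) such dominations are needed from some preimputation.
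\end{abstract}

\maketitle

\section{Introduction}

When Edgeworth~\cite{edgeworth} described the contracts that are now said to form the core, he thought of them as the end of a process: the traders recontract for as long as some group gains by doing so. Von Neumann and Morgenstern~\cite{vnm} formalized one step of such a process with the relation of \emph{domination}. No core element is dominated, so that a negotiation which has entered the core stays there. Whether it can get there is a separate question, and the answer depends on what the players are allowed to do on the way.

\medskip

Two extreme cases are well studied. In the first, the core has to be reached by a single domination. This is possible from every state exactly when the core is a stable set, a demanding property which Grabisch and Sudh\"olter~\cite{gs} characterized by a nested balancedness condition. In the second, any number of steps is allowed. Working with variants of the domination relation used here, Sengupta and Sengupta~\cite{ss} proved that a nonempty core is accessible from every imputation, K\'oczy~\cite{koczy} bounded the number of steps in terms of the number \(n\) of players, Yang~\cite{yang} improved this bound, and B\'eal, R\'emila and Solal~\cite{brs} obtained the optimal bound \(n-1\). These results do not require a step to spare the other coalitions that are underpaid at the time. There are also dynamics converging to the core, such as those of Wu~\cite{wu} and the cohesion flow of Laplace Mermoud~\cite{flow}, whose transfers are not required to be dominations.

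\medskip

A coalition that is paid less than its worth, which we call \emph{aggrieved}, can credibly threaten to leave, and has no reason to accept a further loss. Laplace Mermoud~\cite{steady} therefore studied the dominations that lower the payment of no aggrieved coalition. We call them \emph{steady}. He observed that a game with a nonempty core may have whole regions, the \emph{blind spots}, where no steady domination exists. He characterized these regions by means of unbalanced collections, and showed that a game with a stable core has none.

\medskip

In this paper we ask what the players gain when their game has no blind spot. By definition, they can always take one more steady step. But this step may aggrieve coalitions that were satisfied, each of which then restricts the next step, and the steps may become arbitrarily short. We prove that nevertheless a balanced game has no blind spot if and only if the core can be reached from every preimputation by \emph{finitely many} steady dominations (Theorem~\ref{th: main}). Hence the necessary condition for core stability found in~\cite{steady} is an exact characterization of another property, lying between stability and accessibility. The number of steps can be bounded in terms of \(n\) alone. In contrast with the linear bound of~\cite{brs}, it cannot be bounded by a polynomial on the class of balanced games without blind spots (Theorem~\ref{th: long}). To our knowledge, neither question has been considered before.

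\medskip

Section~\ref{sec: prelim} recalls the notions we need. Section~\ref{sec: question} states the question, with two examples showing what cannot be expected. Section~\ref{sec: detours} develops our main tool, the \emph{detours}, which satisfy one more coalition and repair all the damage done on the way. The characterization is proved in Section~\ref{sec: chains}, and the exponential lower bound in Section~\ref{sec: long}.

\section{Preliminaries}\label{sec: prelim}

A \emph{game} \((N,v)\) consists of a set \(N\) of \(n\) players and a function \(v : 2^N \to \bbR\) with \(v(\emptyset) = 0\). The nonempty subsets of \(N\) are the \emph{coalitions}, and \(\calN\) is their set. For \(x \in \bbR^N\) we write \(x(S) = \sum_{i \in S} x_i\). The sets of \emph{preimputations}, or \emph{states}, and of \emph{side payments} are
\[
X(v) = \{x \in \bbR^N \mid x(N) = v(N)\} \qquad \text{and} \qquad \Sigma = \{\sigma \in \bbR^N \mid \sigma(N) = 0\}.
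\]
A state \(x\) is an \emph{imputation} if \(x_i \geq v(\{i\})\) for all \(i \in N\). The \emph{excess} of \(S\) at \(x\) is \(e_S(x) = v(S) - x(S)\), and the collection of the coalitions \emph{aggrieved} at \(x\) is
\[
\phi(x) = \{S \in \calN \mid e_S(x) > 0\}.
\]
The other coalitions are \emph{satisfied}. The \emph{core} \(C(v)\) is the set of the states \(x\) with \(\phi(x) = \emptyset\). In view of the Bondareva--Shapley Theorem, we call the game \emph{balanced} when its core is nonempty.

\begin{definition}[von Neumann and Morgenstern~\cite{vnm}] \leavevmode \newline
A state \(y\) \emph{dominates} a state \(x\) \emph{via} a coalition \(S\) if \(y(S) \leq v(S)\) and \(y_i > x_i\) for all \(i \in S\). The core is \emph{stable} if every state outside it is dominated by a core element.
\end{definition}

A coalition via which \(x\) is dominated is aggrieved at \(x\). Following~\cite{gs, steady}, a collection \(\calC \subseteq \calN\) is \emph{feasible} if its \emph{region} \(X_\calC(v) = \{x \in X(v) \mid \phi(x) = \calC\}\) is nonempty.

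\begin{definition}[Laplace Mermoud~\cite{steady}] \leavevmode \newline
For a state \(x\), let
\begin{align*}
\Aug(x) &= \{y \in X(v) \mid y(T) \geq x(T) \text{ for all } T \in \phi(x)\}, \\
\zeta(x) &= \{y \in \Aug(x) \mid \text{for some } S \in \phi(x), \ y_i > x_i \text{ for all } i \in S\}.
\end{align*}
A nonempty feasible collection \(\calC\) is \emph{inextricable}, and its region is a \emph{blind spot}, if \(\zeta(x) = \emptyset\) for all \(x \in X_\calC(v)\).
\end{definition}

\begin{remark}\label{rem: singleton}
The core is contained in \(\Aug(x)\). Thus \(\zeta(x)\) contains every core element that pays all the members of some aggrieved coalition more than \(x\) does. In particular, it contains the whole core when a singleton is aggrieved at \(x\).
\end{remark}

The next lemma is a consequence of the characterization of blind spots in~\cite{steady}. We include its short direct proof.

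\begin{lemma}\label{lem: direction}
Let \((N,v)\) be a balanced game, and let \(\calC\) be a nonempty feasible collection which is not inextricable. There exist \(S \in \calC\) and \(\sigma \in \Sigma\) such that \(\sigma_i > 0\) for all \(i \in S\), and \(\sigma(T) \geq 1\) for all \(T \in \calC\).
\end{lemma}

\begin{proof}
Take \(x \in X_\calC(v)\), \(y \in \Aug(x)\) and \(S \in \calC\) with \(y_i > x_i\) for all \(i \in S\), and take \(z \in C(v)\). For \(T \in \calC\) we have \(y(T) \geq x(T)\) and \(z(T) > x(T)\). For small \(\eta > 0\), the side payment \((y - x) + \eta (z - x)\) is therefore positive on every player of \(S\) and on every coalition of \(\calC\). It remains to scale it.
\end{proof}

The \emph{height} \(h(\calC)\) of a feasible collection is the largest \(k\) for which there are feasible collections \(\calC = \calC_0 \subsetneq \calC_1 \subsetneq \dots \subsetneq \calC_k\). If \(\calC \subsetneq \calD\) are feasible, then \(h(\calC) > h(\calD)\). In a balanced game the empty collection is feasible, and we write \(h(v) = h(\emptyset)\). In such a game \(N\) is never aggrieved, and two complementary coalitions are never both aggrieved, since their excesses sum to \(v(S) + v(N \setminus S) - v(N) \leq 0\). Consequently,
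\begin{equation}\label{eq: height}
h(v) \leq 2^{n-1} - 1.
\end{equation}

\section{What does the absence of blind spots guarantee?}\label{sec: question}

We consider negotiations in which each step is enforced by one aggrieved coalition and can be vetoed by any other aggrieved coalition that would lose from it.

\begin{definition}
A state \(y\) \emph{steadily dominates} a state \(x\) if \(y\) dominates \(x\) and \(y \in \Aug(x)\). A \emph{steady chain} of \emph{length} \(L \geq 0\) is a sequence of states \(x^0, \ldots, x^L\), each of which steadily dominates its predecessor.
\end{definition}

If \(y\) steadily dominates \(x\), then \(y \in \zeta(x)\). Conversely, if \(y \in \zeta(x)\), then \(x + t(y-x)\) steadily dominates \(x\) for small \(t > 0\). Together with Lemma~\ref{lem: direction}, this shows that the blind spots of a balanced game consist of the states outside the core where a steady chain cannot be extended. The question is whether, in their absence, some steady chain leads to the core. One step is not enough in general, even in a market game.

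\begin{example}\label{ex: market}
Let \(N = \{1,2,3,4\}\), and let \(v(S) = 0, 24, 36, 60\) for \(\lvert S \rvert = 1,2,3,4\) respectively. Equal division belongs to the core of every subgame, so that \((N,v)\) is a market game by the theorem of Shapley and Shubik~\cite{market}.

This game has no blind spot. Indeed, let \(x \notin C(v)\), with \(x_1 \leq x_2 \leq x_3 \leq x_4\). By Remark~\ref{rem: singleton} we may assume that \(x_1 \geq 0\). A pair or a triple is then aggrieved, and in both cases \(x_1 + x_2 < 24\). Hence \(x_1 < 12\), while \(x_2 \leq 20\), and the core element \((12, 24, 12, 12)\) belongs to \(\zeta(x)\).

The core is not stable. Summing the inequalities \(z_1 + z_j \geq 24\) for \(j = 2,3,4\) shows that \(z_1 \geq 6\) on the core. The coalitions aggrieved at \((0,20,20,20)\) are the pairs \(\{1,j\}\), and a state dominating it via one of them pays player \(1\) less than \(4\). However,
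\[
(0,20,20,20), \qquad (3,21,17,19), \qquad (6,18,18,18)
\]
is a steady chain ending in the core, with dominations via \(\{1,2\}\) and then \(\{1,3\}\). \qed
\end{example}

In this chain no satisfied coalition becomes aggrieved, which suggests an induction on the number of aggrieved coalitions. The next example shows that such chains need not exist, and that a steady negotiation can go on forever.

\begin{example}\label{ex: star}
Let \(N = \{0,1,2,3\}\), let \(v(\{0,j\}) = v(N) = 1\) for \(j = 1,2,3\), and let \(v(S) = 0\) otherwise. The only core element is \(z = (1,0,0,0)\).

Every imputation \(x \neq z\) is steadily dominated by another imputation. Up to symmetry, either \(x_2, x_3 > 0\), and we add a small multiple of \((3,1,-2,-2)\), or \(x_1 = x_2 = 0 < x_3\), and we add a small multiple of \((1,1,0,-2)\). In both cases the domination is via \(\{0,1\}\). By Remark~\ref{rem: singleton}, the game has no blind spot.

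On the other hand, \(z\) dominates no imputation, because only player \(0\) can gain and \(z_0 > v(\{0\})\). Repeating the steps above thus never leads to the core. Any chain from an imputation \(x \neq z\) to the core has to leave the set of imputations, and so to aggrieve a player who was satisfied at \(x\). \qed
\end{example}

\section{Detours}\label{sec: detours}

By Example~\ref{ex: star}, the collection of aggrieved coalitions may have to grow before it shrinks. In this section we show that it can always be made to shrink in the end, even if a single direction of transfer is prescribed in each region. Domination plays no role here. Throughout the section, \(\calC\) is a nonempty feasible collection.

\begin{definition}
A \emph{guide} above \(\calC\) assigns to each feasible collection \(\calD \supseteq \calC\) a side payment \(\sigma^\calD\) with \(\sigma^\calD(T) \geq 1\) for all \(T \in \calD\). Given a guide, a \emph{move} of \emph{duration} \(t > 0\) goes from a state \(y\) with \(\phi(y) = \calD \supseteq \calC\) to the state \(y + t\sigma^\calD\), provided that
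\[
e_T(y + t\sigma^\calD) \geq 0 \qquad \text{for all } T \in \calD.
\]
A \emph{detour} is a finite sequence of consecutive moves from a state of \(X_\calC(v)\) to a state \(y\) with \(\phi(y) \subseteq \calC\).
\end{definition}

For a nonempty feasible collection \(\calD\) and a state \(y\), we set
\[
g_\calD(y) = \min_{T \in \calD} e_T(y) \qquad \text{and} \qquad f_\calD(y) = \max_{T \in \calN \setminus \calD} e_T(y).
\]
Since \(N \notin \calD\) and \(e_N(y) = 0\), we always have \(f_\calD(y) \geq 0\). Moreover,
\begin{equation}\label{eq: fg}
\phi(y) \supseteq \calD \iff g_\calD(y) > 0, \qquad \qquad \phi(y) \subseteq \calD \iff f_\calD(y) = 0.
\end{equation}

\begin{theorem}\label{th: detour}
Fix a guide above \(\calC\), a state \(x \in X_\calC(v)\), and a number \(\theta\) with \(0 \leq \theta < g_\calC(x)\). There is a detour from \(x\) to a state \(y\) with \(g_\calC(y) = \theta\), which has at most \(2^{h(\calC)}\) moves and total duration at most \(g_\calC(x) - \theta\). In particular, \(\phi(y) \subsetneq \calC\) if \(\theta = 0\).
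\end{theorem}

The idea, for \(\theta = 0\), is to follow \(\sigma^\calC\) for some time, and then to satisfy the newly aggrieved coalitions by detours of smaller height. If the first move is too short, these repairs are completed while all of \(\calC\) is still aggrieved. If it is too long, a member of \(\calC\) is satisfied before they are completed. We want a duration for which both events occur together. The intermediate value theorem does not apply, because the repairs need not depend continuously on the first move. We therefore list in advance all the moves that might be needed, and look for all their durations simultaneously.

\medskip

Let \(\calT\) be the finite rooted tree whose vertices are the sequences \(\alpha = (\calC_0, \ldots, \calC_k)\) of feasible collections with \(\calC = \calC_0 \subsetneq \dots \subsetneq \calC_k\). The root is \((\calC)\), the \emph{label} of \(\alpha\) is its last term \(\calC_\alpha = \calC_k\), and the children of \(\alpha\) are obtained by appending one term. Thus every feasible collection strictly containing \(\calC_\alpha\) labels exactly one child of \(\alpha\). We write \(\sigma^\alpha, g_\alpha, f_\alpha\) for the objects attached to \(\calC_\alpha\), and \(\calT_\alpha\) for the set formed by \(\alpha\) and its descendants.

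\medskip

Order the children of each vertex by \emph{nonincreasing} cardinality of their labels, breaking ties arbitrarily. Let \(\prec\) be the resulting depth-first order: each vertex is followed by the subtree of its first child, then by that of its second child, and so on. Each \(\calT_\alpha\) is an interval of this order, beginning with \(\alpha\). For \(t \in \bbR_+^\calT\), define the states
\[
a_\alpha(t) = x + \sum_{\beta \prec \alpha} t_\beta \sigma^\beta \qquad \text{and} \qquad b_\alpha(t) = a_\alpha(t) + \sum_{\beta \in \calT_\alpha} t_\beta \sigma^\beta
\]
at which the subtree \(\calT_\alpha\) is entered and left. All the labels in \(\calT_\alpha\) contain \(\calC_\alpha\), so that \(\sigma^\beta(T) \geq 1\) for \(\beta \in \calT_\alpha\) and \(T \in \calC_\alpha\). Hence
\begin{equation}\label{eq: budget}
g_\alpha\big(b_\alpha(t)\big) \leq g_\alpha\big(a_\alpha(t)\big) - \sum_{\beta \in \calT_\alpha} t_\beta.
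\end{equation}
Finally, let \(\theta_\alpha = \theta\) if \(\alpha\) is the root and \(\theta_\alpha = 0\) otherwise, and set
\[
F_\alpha(t) = g_\alpha\big(b_\alpha(t)\big) - f_\alpha\big(b_\alpha(t)\big) - \theta_\alpha.
\]

The durations we want solve the complementarity problem defined by \(F\). We use the standard reduction of such a problem to Brouwer's theorem, see Eaves~\cite{eaves}.

\begin{lemma}\label{lem: fixed}
There exists \(t \in \bbR_+^\calT\) such that, for all \(\alpha \in \calT\), we have \(F_\alpha(t) \leq 0\), with equality if \(t_\alpha > 0\).
\end{lemma}

\begin{proof}
The state \(a_\alpha(t)\) depends only on the \(t_\beta\) with \(\beta \prec \alpha\). Following the order \(\prec\), we can thus choose numbers \(M_\alpha > 0\) such that \(g_\alpha(a_\alpha(t)) < M_\alpha\) whenever \(0 \leq t_\beta \leq M_\beta\) for all \(\beta \prec \alpha\). The formula
\[
\Phi_\alpha(t) = \min \big\{ M_\alpha, \ \max \{0, \ t_\alpha + F_\alpha(t)\} \big\}
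\]
defines a continuous map \(\Phi\) from the box \(\prod_{\alpha} [0, M_\alpha]\) to itself, which has a fixed point \(t\) by Brouwer's theorem. If we had \(t_\alpha = M_\alpha\), then~\eqref{eq: budget} would give \(F_\alpha(t) \leq g_\alpha(a_\alpha(t)) - M_\alpha < 0\), whence \(\Phi_\alpha(t) < M_\alpha\), a contradiction. So \(t_\alpha < M_\alpha\), and \(t_\alpha = \max\{0, t_\alpha + F_\alpha(t)\}\), which is the assertion.
\end{proof}

From now on \(t\) is given by Lemma~\ref{lem: fixed}, and we omit it from the notation. Nothing in its definition requires the side payments to be used in their own regions. The next two lemmas show that they are.

\begin{lemma}\label{lem: idle}
If \(\phi(a_\alpha)\) does not contain \(\calC_\alpha\), then \(t_\beta = 0\) for all \(\beta \in \calT_\alpha\).
\end{lemma}

\begin{proof}
Otherwise, let \(\beta\) be the first vertex of \(\calT_\alpha\) with \(t_\beta > 0\). Then \(a_\beta = a_\alpha\). From \(F_\beta = 0\) we get \(g_\beta(b_\beta) \geq 0\), and then \(g_\beta(a_\beta) \geq t_\beta > 0\) by~\eqref{eq: budget}. By~\eqref{eq: fg}, \(\phi(a_\alpha) \supseteq \calC_\beta \supseteq \calC_\alpha\), a contradiction.
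\end{proof}

\begin{lemma}\label{lem: active}
If \(\phi(a_\alpha) = \calC_\alpha\), then \(g_\alpha(b_\alpha) = \theta_\alpha\) and \(f_\alpha(b_\alpha) = 0\). Moreover, the side payments \(t_\beta \sigma^\beta\) with \(\beta \in \calT_\alpha\) and \(t_\beta > 0\), applied in the order \(\prec\), form a sequence of at most \(2^{h(\calC_\alpha)}\) moves from \(a_\alpha\) to \(b_\alpha\).
\end{lemma}

\begin{proof}
We argue by induction on \(h(\calC_\alpha)\). Let \(\gamma_1, \ldots, \gamma_q\) be the children of \(\alpha\) in their order, possibly with \(q = 0\), and let \(\calD_1, \ldots, \calD_q\) be their labels. Put
\[
y^0 = a_\alpha + t_\alpha \sigma^\alpha \qquad \text{and} \qquad y^i = b_{\gamma_i} \quad (1 \leq i \leq q),
\]
so that \(a_{\gamma_i} = y^{i-1}\) and \(b_\alpha = y^q\).

\medskip

We first show that \(t_\alpha > 0\). If not, \(\phi(y^0) = \calC_\alpha\) contains none of the \(\calD_i\), and Lemma~\ref{lem: idle}, applied to each child in turn, gives \(b_\alpha = a_\alpha\). Then \(F_\alpha = g_\alpha(a_\alpha) - \theta_\alpha\). This number is positive, by the choice of \(\theta\) if \(\alpha\) is the root and by~\eqref{eq: fg} otherwise, contradicting Lemma~\ref{lem: fixed}. Hence \(t_\alpha > 0\), and
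\begin{equation}\label{eq: balance}
g_\alpha(b_\alpha) = f_\alpha(b_\alpha) + \theta_\alpha.
\end{equation}

\medskip

Next we show, by induction on \(i\), that
\begin{equation}\label{eq: sweep}
\phi(y^i) \notin \{\calD_1, \ldots, \calD_i\}.
\end{equation}
There is nothing to prove for \(i = 0\). Assume~\eqref{eq: sweep} for \(i-1\). By the ordering of the children, every feasible collection strictly containing \(\calD_i\) is among \(\calD_1, \ldots, \calD_{i-1}\). So \(\phi(y^{i-1})\) does not strictly contain \(\calD_i\), and two cases remain.
\begin{enumerate}
\item[\( \circ \)] If \(\phi(y^{i-1})\) does not contain \(\calD_i\), then \(t\) vanishes on \(\calT_{\gamma_i}\) by Lemma~\ref{lem: idle}. Thus \(y^i = y^{i-1}\), and~\eqref{eq: sweep} holds.
\item[\( \circ \)] If \(\phi(y^{i-1}) = \calD_i\), we call \(\gamma_i\) \emph{active}. The present lemma applies to \(\gamma_i\), whose label has smaller height. Since \(\theta_{\gamma_i} = 0\), it gives \(\phi(y^i) \subsetneq \calD_i\) by~\eqref{eq: fg}. Thus \(\phi(y^i)\) has fewer members than each of \(\calD_1, \ldots, \calD_i\), and~\eqref{eq: sweep} holds.
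\end{enumerate}

\medskip

For \(i = q\), property~\eqref{eq: sweep} says that \(\phi(b_\alpha)\) does not strictly contain \(\calC_\alpha\). If \(f_\alpha(b_\alpha)\) were positive, \(g_\alpha(b_\alpha)\) would be positive too by~\eqref{eq: balance}, and~\eqref{eq: fg} would give \(\phi(b_\alpha) \supsetneq \calC_\alpha\). Therefore \(f_\alpha(b_\alpha) = 0\) and \(g_\alpha(b_\alpha) = \theta_\alpha\).

\medskip

The side payments applied between \(y^0\) and \(b_\alpha\) only lower the excesses of the coalitions \(T \in \calC_\alpha\), so that \(e_T(y^0) \geq e_T(b_\alpha) \geq \theta_\alpha \geq 0\). Hence the passage from \(a_\alpha\) to \(y^0\) is a move. The other nonzero terms belong to the subtrees of the active children, and they are moves by the induction hypothesis. After an active child, the aggrieved collection is strictly contained in its label, and the state does not change until the next active child. The labels of the active children thus form a strictly decreasing sequence. Their heights are distinct and smaller than \(h(\calC_\alpha)\), and the number of moves is at most
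\[
1 + \sum_{k=0}^{h(\calC_\alpha) - 1} 2^k = 2^{h(\calC_\alpha)}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: detour}]
Apply Lemma~\ref{lem: active} to the root \(\alpha\), for which \(a_\alpha = x\), and let \(y = b_\alpha\). We have \(\phi(y) \subseteq \calC\) by~\eqref{eq: fg}, and the bound on the total duration is~\eqref{eq: budget}.
\end{proof}

\begin{remark}
The condition defining a guide is reminiscent of the completely-\(\mathcal{S}\) condition for reflected paths in an orthant, studied by Bernard and El Kharroubi~\cite{bek}. Such paths may spiral into the origin through infinitely many linear pieces. A detour is allowed to cross the hyperplanes \(e_T = 0\) of the satisfied coalitions, and has boundedly many pieces.
\end{remark}

\section{Steady chains}\label{sec: chains}

We now assemble detours into steady chains. From a given state, only the collections sharing a coalition with the initial one matter, so that the first result also applies to games that have blind spots elsewhere.

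\begin{proposition}\label{prop: local}
Let \((N,v)\) be a balanced game, and let \(x\) be a state such that no inextricable collection intersects \(\phi(x)\).
\begin{enumerate}
\item There is a steady chain of length at most \(2^{h(v)} - 1\) from \(x\) to the core.
\item For every \(\varepsilon > 0\), there is a steady chain from \(x\) to the core along which a coalition whose excess is at most \(\varepsilon\) at some state has excess at most \(\varepsilon\) at all later states.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that \(x \notin C(v)\). For each feasible collection \(\calD\) intersecting \(\phi(x)\), choose \(S^\calD\) and \(\sigma^\calD\) as in Lemma~\ref{lem: direction}. This provides a guide above every nonempty feasible \(\calC \subseteq \phi(x)\).

Every move of these guides, say from \(y\) to \(y' = y + t \sigma^\calD\), is a steady domination. Indeed, each player of \(S^\calD\) gains, we have \(y'(S^\calD) \leq v(S^\calD)\) by the definition of a move, and the payment of each coalition of \(\phi(y) = \calD\) increases.

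\medskip

(1) Starting from \(x\), apply Theorem~\ref{th: detour} with \(\theta = 0\) as long as the current state is outside the core. Each detour strictly shrinks the aggrieved collection, so that the core is reached. The collections at which the detours start are nonempty and strictly nested. Their heights are therefore distinct elements of \(\{0, \ldots, h(v) - 1\}\), and there are at most \(\sum_{k < h(v)} 2^k = 2^{h(v)} - 1\) moves.

\medskip

(2) Let \(\kappa\) be the largest of the numbers \(\lvert \sigma^\calD(T) \rvert\), over all the chosen side payments and all \(T \in \calN\). At a current state \(y\) with \(\calC = \phi(y) \neq \emptyset\), apply Theorem~\ref{th: detour} with \(\theta = \max\{0, g_\calC(y) - \varepsilon/\kappa\}\). If \(\theta > 0\), the detour ends in the same region and lowers \(g_\calC\) by \(\varepsilon/\kappa\). If \(\theta = 0\), it shrinks the aggrieved collection. The core is thus reached after finitely many detours.

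Each detour has duration at most \(\varepsilon/\kappa\), so that along it every excess stays within \(\varepsilon\) of its initial value. Suppose that \(e_T(w) > \varepsilon\) at a state \(w\) of the chain. Then \(T\) is aggrieved at the start of a detour containing \(w\), hence at the start of all the earlier ones. All the moves before \(w\) are then made from regions in which \(T\) is aggrieved, and they lower its excess. So the excess of \(T\) is larger than \(\varepsilon\) at all the states before \(w\).
\end{proof}

We can now answer the question of Section~\ref{sec: question}.

\begin{theorem}\label{th: main}
For a balanced game \((N,v)\), the following statements are equivalent.
\begin{enumerate}
\item The game has no blind spot.
\item From every preimputation, some steady chain leads to the core.
\item From every preimputation, some steady chain of length less than \(2^{2^{n-1}-1}\) leads to the core.
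\item From every preimputation and for every \(\varepsilon > 0\), some steady chain leads to the core in such a way that no coalition, once satisfied, ever has an excess larger than \(\varepsilon\).
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop: local} and~\eqref{eq: height}, statement (1) implies (3) and (4), each of which implies (2). If (2) holds and \(x \notin C(v)\), the second state of a steady chain from \(x\) to the core belongs to \(\zeta(x)\). This gives (1).
\end{proof}

By Example~\ref{ex: market}, these conditions are strictly weaker than core stability. By Example~\ref{ex: star}, one cannot take \(\varepsilon = 0\) in (4), and the theorem becomes false if the states are restricted to imputations. Statement (4) shows, however, that from an imputation the violations of individual rationality can be kept as small as one wishes. The bound of (3) is not claimed for the chains of (4).

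\section{Long negotiations}\label{sec: long}

In this section we show that protecting the aggrieved coalitions can make every negotiation that reaches the core exponentially long.

\begin{theorem}\label{th: long}
Let \(n \geq 27\) and \(k = \lfloor (n-7)/4 \rfloor\). There exist a balanced \(n\)-player game without blind spots and a state from which every steady chain to the core has length at least
\[
2\binom{2k}{k} - 1 = \Omega\big(2^{n/2}/\sqrt{n}\big).
\]
\end{theorem}

We build a queue of coalitions \(S_1, \ldots, S_m\), each of which prevents the next one from acting for as long as it is aggrieved. Their worths grow so fast that a transfer enforced by one of them is too small to satisfy the next.

\medskip

Note that \(k \geq 5\). The set \(N\) is the disjoint union of two sets \(Y_0\) and \(Y_1\) of \(2k\) players each, of five players \(s, p, r_0, r_1, r_*\), and of a set \(U\) of at least two players. Let \(m = 2\binom{2k}{k}\). List the \(k\)-element subsets of \(Y_1\) as \(Q_1, Q_3, \ldots, Q_{m-1}\) and those of \(Y_0\) as \(Q_2, Q_4, \ldots, Q_m\), and put \(Q_0 = \emptyset\) and \(Q_{m+1} = \{p\}\). Define
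\[
S_l = \{s, r_{l \bmod 2}\} \cup Q_l \quad (1 \leq l < m), \qquad \qquad S_m = \{s, r_*\} \cup Q_m,
\]
and \(B_l = N \setminus (S_l \cup Q_{l+1})\) for \(1 \leq l \leq m\). The sets \(S_l\), \(Q_{l+1}\) and \(B_l\) partition \(N\), so that
\begin{equation}\label{eq: partition}
\sigma(S_l) + \sigma(Q_{l+1}) + \sigma(B_l) = 0 \qquad \text{for all } \sigma \in \Sigma.
\end{equation}
Finally, for \(1 \leq j \leq m\), let \(\calC_j = \{S_j, \ldots, S_m\} \cup \calR\), where
\[
\calR = \{B_1, \ldots, B_m\} \cup \big\{ \{r_c, p\} \cup \{q\} \mid c \in \{0,1\}, \ q \in N \setminus \{s\} \big\}.
\]
In particular, the two pairs \(\{r_c, p\}\) belong to \(\calR\). Player \(s\) belongs to every \(S_l\) and to no coalition of \(\calR\), and \(\calC_1\) contains neither \(N\) nor a singleton.

\begin{lemma}\label{lem: witness}
For \(1 \leq j \leq m\), there exists \(\sigma^j \in \Sigma\) such that \(\sigma^j_i > 0\) for all \(i \in S_j\), and \(\sigma^j(T) > 0\) for all \(T \in \calC_j\).
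\end{lemma}

\begin{proof}
Let \(a = j \bmod 2\) and \(b = 1 - a\), so that \(Q_j \subseteq Y_a\) and \(Q_{j-1} \subseteq Y_b\). We define two side payments \(\tau\) and \(\pi\) by the following table, in which a column headed by a set gives the coordinate of each of its players.
\begin{center}
\begin{tabular}{cccccccccc}
 & \(s\) & \(p\) & \(r_a\) & \(r_b\) & \(r_*\) & \(Q_j\) & \(Y_a \setminus Q_j\) & \(Q_{j-1}\) & \(Y_b \setminus Q_{j-1}\) \\
\midrule
\(\tau\) & \(0\) & \(-2\) & \(k\) & \(2k\) & \(1 - \tau(Q_m)\) & \(0\) & \(0\) & \(-2\) & \(-2\) \\
\(\pi\) & \(1\) & \(0\) & \(0\) & \(0\) & \(0\) & \(1\) & \(-3k^2\) & \(-2\) & \(2k\)
\end{tabular}
\end{center}
The players of \(U\) share equally what is needed to have \(\tau(N) = \pi(N) = 0\). We take \(\sigma^j = \tau + \eta \pi\) with \(\eta > 0\) small. It suffices to check that, on each player of \(S_j\) and each coalition of \(\calC_j\), either \(\tau\) is positive, or \(\tau\) vanishes and \(\pi\) is positive. For the players of \(S_j\) this is read from the table, since \(\tau_{r_*} \in \{1, 2k+1\}\).

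\medskip

We have \(\tau(N \setminus U) = \tau_{r_*} - k - 2 \leq k - 1\). As \(\lvert U \rvert \geq 2\) and \(k \geq 5\), every coordinate of \(\tau\) is at least \(-(k-1)/2\). Hence
\[
\tau\big(\{r_c, p\} \cup \{q\}\big) \geq k - 2 - \frac{k-1}{2} > 0.
\]
For the coalitions \(S_l\) and \(B_l\), we use~\eqref{eq: partition} and distinguish four cases.
\begin{enumerate}
\item[\( \circ \)] If \(l = m\), then \(\tau(S_m) = 1\) and \(\tau(B_m) = -1 + 2 = 1\).
\item[\( \circ \)] If \(l < m\) and \(l \equiv a \pmod 2\), then \(\tau(S_l) = k\) and \(\tau(B_l) = -k + 2k = k\).
\item[\( \circ \)] If \(l = j-1\), then \(S_l \notin \calC_j\), while \(\tau(B_l) = 0\) and \(\pi(B_l) = -(1 - 2k) - k > 0\).
\item[\( \circ \)] If \(l < m\), \(l \equiv b \pmod 2\) and \(l \neq j-1\), then \(\tau(S_l) = \tau(B_l) = 0\). The set \(Q_l\) has a player outside \(Q_{j-1}\), and \(Q_{l+1}\) has a player outside \(Q_j\). Therefore
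\[
\pi(S_l) \geq 1 + 2k - 2(k-1) > 0, \qquad \pi(B_l) \geq -(1 + 2k^2) + 3k^2 - (k-1) > 0.
\]
\end{enumerate}
This covers all the coalitions of \(\calC_j\).
\end{proof}

Let \(\Lambda = 4n\) and \(\lVert x \rVert = \sum_{i \in N} \lvert x_i \rvert\). We set
\[
v(N) = 0, \qquad v(S_l) = \Lambda^l \quad (1 \leq l \leq m), \qquad v(T) = \Lambda^m \quad (T \in \calR).
\]
By Lemma~\ref{lem: witness}, a large multiple \(z\) of \(\sigma^1\) satisfies \(z(T) \geq v(T)\) for all \(T \in \calC_1\). Let \(M = \max\{\Lambda^m, \lVert z \rVert\}\), and set \(v(T) = -M \lvert T \rvert\) for all the remaining coalitions. Then \(z \in C(v)\), and the game is balanced.

\begin{lemma}\label{lem: no-blind}
The game \((N,v)\) has no blind spot.
\end{lemma}

\begin{proof}
Let \(x \notin C(v)\). If \(x_i < -M\) for some \(i\), then \(\zeta(x) \neq \emptyset\) by Remark~\ref{rem: singleton}. Otherwise \(\phi(x) \subseteq \calC_1\). If some \(S_j\) is aggrieved, take the least such \(j\). Then \(\phi(x) \subseteq \calC_j\), and \(x + \sigma^j \in \zeta(x)\). If not, no aggrieved coalition contains \(s\), and we obtain an element of \(\zeta(x)\) by letting \(s\) pay one unit to every other player.
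\end{proof}

\begin{lemma}\label{lem: slow}
Let \(1 \leq j \leq m-2\), and let \(y\) steadily dominate \(x\). If \(\lVert x \rVert < \Lambda^j\), then \(\lVert y \rVert < \Lambda^{j+1}\).
\end{lemma}

\begin{proof}
Since \(\lvert x(T) \rvert < \Lambda^j\) for all \(T\), we have \(\calC_j \subseteq \phi(x) \subseteq \calC_1\). The side payment \(\sigma = y - x\) is thus nonnegative on every coalition of \(\calC_j\), and~\eqref{eq: partition} gives
\begin{equation}\label{eq: blocked}
\sigma(Q_l) \leq 0 \qquad \text{for } j+1 \leq l \leq m+1.
\end{equation}
Let \(S \in \calC_1\) be a coalition via which \(y\) dominates \(x\). By~\eqref{eq: blocked}, it contains none of \(Q_{j+1}, \ldots, Q_{m+1}\). This excludes \(S_l\) for \(l > j\). It also excludes \(B_m\), which contains \(Q_{m-1}\), and the other coalitions of \(\calR\), which contain \(Q_{m+1} = \{p\}\). Hence \(S = S_i\) for some \(i \leq j\), and
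\[
\sigma(S) \leq v(S_i) - x(S_i) < 2\Lambda^j.
\]

Let \(c = i \bmod 2\). All the players of \(S\) gain, so that \(\sigma_s > 0\) and \(0 < \sigma_{r_c} < 2 \Lambda^j\). Since \(\{r_c, p\} \in \calR\), we have \(\sigma_p \geq -\sigma_{r_c}\). For \(q \notin \{s, r_c, p\}\), we have \(\{r_c, p, q\} \in \calR\), and \(\sigma_p \leq 0\) by~\eqref{eq: blocked}, whence \(\sigma_q \geq -\sigma_{r_c} - \sigma_p \geq -\sigma_{r_c}\). So every coordinate of \(\sigma\) exceeds \(-2\Lambda^j\). As \(\sigma(N) = 0\), the norm of \(\sigma\) is twice the total of its losses, which is less than \(4(n-1)\Lambda^j\). Therefore \(\lVert y \rVert < (4n - 3)\Lambda^j < \Lambda^{j+1}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: long}]
The game is balanced, and has no blind spot by Lemma~\ref{lem: no-blind}. Consider a steady chain starting at \(x^0 = 0\). By Lemma~\ref{lem: slow} and induction, its states satisfy \(\lVert x^l \rVert < \Lambda^{l+1}\) for \(l \leq m-2\). The coalition \(S_m\) is aggrieved at all these states, so that the chain needs at least \(m-1\) steps to reach the core. The order of magnitude follows from Stirling's formula, because \(2k \geq n/2 - 5\).
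\end{proof}

\begin{remark}
The delay is due to steadiness: in this game, three ordinary dominations lead from \(0\) to the core. At a vertex \(w\) of the core, at least two proper coalitions have zero excess, so that one of them, say \(T\), satisfies \(T \cup \{p\} \neq N\). Choose a state \(y\) with \(y_p \leq -M\) and \(y_i < w_i\) for \(i \in T\), and a state \(y'\) with \(y'_p < y_p\) and \(y'_i = 1\) for \(i \in S_1\). Then \(y'\) dominates \(0\) via \(S_1\), \(y\) dominates \(y'\) via \(\{p\}\), and \(w\) dominates \(y\) via \(T\).
\end{remark}

\section{Concluding remarks}

Blind spots were introduced in~\cite{steady} as an obstruction to a single domination by a core element. We have shown that, in a balanced game, they are the only obstruction to reaching the core from every preimputation by dominations that spare the aggrieved coalitions. Since inextricability depends only on the collection under consideration, two balanced games with the same feasible collections either both have this property or both lack it.

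\medskip

Two questions about the length of the chains remain open. First, our lower bound is exponential in \(n\) and our upper bound is doubly exponential, and we do not know the true order of growth. Second, the games of Theorem~\ref{th: long} are not superadditive. Theorem~\ref{th: main} applies to all market games, but we do not know whether those without blind spots always admit steady chains of polynomial length.

\begin{thebibliography}{99}

\bibitem{brs} B\'eal, S., R\'emila, E., and Solal, P., ``An optimal bound to access the core in TU-games,'' \emph{Games and Economic Behavior}, vol.~80, pp.~1--9, 2013.

\bibitem{bek} Bernard, A. and El Kharroubi, A., ``R\'egulations d\'eterministes et stochastiques dans le premier orthant de \(\bbR^n\),'' \emph{Stochastics and Stochastics Reports}, vol.~34, pp.~149--167, 1991.

\bibitem{eaves} Eaves, B.~C., ``On the basic theorem of complementarity,'' \emph{Mathematical Programming}, vol.~1, pp.~68--75, 1971.

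\bibitem{edgeworth} Edgeworth, F.~Y., \emph{Mathematical Psychics}. Kegan Paul, 1881.

\bibitem{gs} Grabisch, M. and Sudh\"olter, P., ``Characterization of TU games with stable cores by nested balancedness,'' \emph{Mathematical Programming}, vol.~203, pp.~801--826, 2024.

\bibitem{koczy} K\'oczy, L.~\'A., ``The core can be accessed with a bounded number of blocks,'' \emph{Journal of Mathematical Economics}, vol.~43, pp.~56--64, 2006.

\bibitem{steady} Laplace Mermoud, D., ``On the formation of steady coalitions,'' arXiv preprint, October 2024.

\bibitem{flow} Laplace Mermoud, D., ``Attraction of the core and the cohesion flow,'' arXiv:2507.02918, 2025.

\bibitem{vnm} von Neumann, J. and Morgenstern, O., \emph{Theory of Games and Economic Behavior}. Princeton University Press, 1944.

\bibitem{ss} Sengupta, A. and Sengupta, K., ``A property of the core,'' \emph{Games and Economic Behavior}, vol.~12, pp.~266--273, 1996.

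\bibitem{market} Shapley, L.~S. and Shubik, M., ``On market games,'' \emph{Journal of Economic Theory}, vol.~1, pp.~9--25, 1969.

\bibitem{wu} Wu, L.~S.-Y., ``A dynamic theory for the class of games with nonempty cores,'' \emph{SIAM Journal on Applied Mathematics}, vol.~32, pp.~328--338, 1977.

\bibitem{yang} Yang, Y.-Y., ``On the accessibility of the core,'' \emph{Games and Economic Behavior}, vol.~69, pp.~194--199, 2010.

\end{thebibliography}

\end{document}
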